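# STRATEGIC EXPERIMENTATION WITH HIDDEN ACTIONS

Claude

*Autonomous unpublished manuscript*

We study the continuous-time Brownian bandit game of Bolton and Harris when payoffs are public but actions are hidden or observed with Brownian noise. In every pure-strategy Nash equilibrium, with or without public randomization, nobody experiments beyond the belief at which a team of two cooperating players would stop. This holds for any number $N$ of players and however small the noise, without symmetry or Markov restrictions. No number smaller than two works for all parameter values. Under an explicit parameter condition, we construct equilibria for large $N$ and find the limit of the best payoff from experimenting in unison. Finally, in every Nash equilibrium, pure or mixed, the average payoff falls short of the full-information payoff by at least a constant multiple of $(\log N)^{-2}$.

KEYWORDS: Two-armed bandit, hidden actions, imperfect monitoring, free riding, incomplete learning.

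## 1. INTRODUCTION

HOW MUCH CAN A LARGE SOCIETY LEARN when each member pays for her own experiments and everyone sees the results? Bolton and Harris (1999) posed this question for $N$ players who choose between a safe action and a risky action of common, unknown quality. In their symmetric Markov equilibrium, free riding keeps payoffs away from the full-information level however large $N$ becomes. Hörner, Klein, and Rady (2022) showed that this conclusion depends on the solution concept. When moves are frequent and shirkers can be punished, equilibrium payoffs approach those of the $N$-player team.

Both papers assume that actions are observed perfectly. Yet in the model of Bolton and Harris the safe action is as noisy as the risky one, so a player's payoff does not reveal what she did. We keep their payoffs, make actions private, and add a separate public signal of each player's action. These signals may have any finite precision.

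Our main result, Theorem 9, is that in every pure-strategy Nash equilibrium the society eventually learns at least as much as one player would learn alone, and at most as much as two players would learn by cooperating. The players may take turns, use public lotteries and condition on the entire public history. None of this takes experimentation past the cutoff of the two-player team. In particular, the probability that a good risky action is abandoned exceeds one half of the corresponding probability for a solitary player. For the $N$-player team this probability is of order $1/N$.

The argument has three parts. First, every pure equilibrium with experimentation has a most pessimistic belief that it can approach, which we call its barrier. A player's stake in future play shrinks at least linearly as the barrier is approached. Second, such small stakes cannot be tied to noisy monitoring signals with any useful strength, even if the duty to experiment is passed from player to player. Third, one incentive survives. A player who secretly plays safe produces noise that the others mistake for evidence, and she suffers from their mistakes. Once each player is guaranteed her safe payoff, this incentive can cover the cost of experimenting only as far as the two-player cutoff.

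The surviving incentive can be substantial. If the risky action has more upside than downside and players are patient, a large population has equilibria in which everyone experiments until a common cutoff is reached (Theorem 11). For these parameters we determine the large-population limit of the best payoff from acting in unison (Theorem 12). It follows that the number two cannot be lowered, and that hiding actions can improve on the equilibrium of Bolton and Harris.

Private randomization makes beliefs diverge, and the barrier argument does not apply to it. A different argument covers all Nash equilibria. The average loss relative to full information is at least of order $(\log N)^{-2}$, whereas the team's loss is of order $(\log N)/N$ (Theorem 15). We do not prove that equilibria exist for all parameter values.

The closest work on hidden experimentation is by Bonatti and Hörner (2011, 2017), who study exponential bandits in which a single event reveals the state. The observation that hiding actions can help is theirs. Heidhues, Rady, and Strack (2015) and Renault, Solan, and Vieille (2025) study the opposite case of public actions and private payoffs. Harel, Mossel, Strack, and Tamuz (2021) bound the speed of group learning independently of group size, in a model where signals are free and private.

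We borrow several methods. The description of incentives by the volatility of continuation values follows Sannikov (2007). That Brownian signals are of little use at extreme continuation values is the theme of Sannikov and Skrzypacz (2007), although here each player has her own signal and rewards may be asymmetric. Checking deviations by bounding the gain from a gap between private and public beliefs follows Prat and Jovanovic (2014) and Cisternas (2018). Theorem 15 builds on the principle that few players can be pivotal (Fudenberg, Levine, and Pesendorfer (1998), Al-Najjar and Smorodinsky (2000)). That principle alone does not suffice, since the cost per player of learning the state also vanishes as $N$ grows.

Section 2 sets up the game, Section 3 describes beliefs, and Section 4 derives the incentive constraints. Section 5 proves the two-player bound. Section 6 constructs symmetric equilibria and Section 7 evaluates them. Section 8 treats mixed strategies.

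## 2. THE HIDDEN-ACTION GAME

There are $N\ge2$ risk-neutral players with discount rate $r>0$. The state $\mu$ equals $h$ with probability $p\in(0,1)$ and $l$ otherwise, where $l<s<h$. At each time player $i$ takes the safe action ($\alpha_i=0$) or the risky action ($\alpha_i=1$). Her cumulative payoff $\pi_i$ and her monitoring signal $S_i$ satisfy

$$d\pi_i=\big((1-\alpha_i)s+\alpha_i\mu\big)dt+\sigma\,dZ_i,\qquad dS_i=\nu\alpha_i\,dt+dZ_i'.$$

Here the $Z_i$ and $Z_i'$ are independent Brownian motions, $\sigma>0$ and $0\le\nu<\infty$. All payoffs and signals are public, but actions are not. Player $i$ maximizes the expectation of $\int_0^\infty re^{-rt}d\pi_i$. Apart from what is observed, this is the indivisible-time game of Bolton and Harris (1999, Section 8).

Put

$$\kappa_h=\frac{h-s}{\sigma},\qquad \kappa_l=\frac{s-l}{\sigma},\qquad \lambda=\kappa_h+\kappa_l,\qquad k^h=(\kappa_h,\nu),\qquad k^l=(-\kappa_l,\nu).$$

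Player $i$'s public record $X_i=((\pi_i-st)/\sigma,\,S_i)$ has drift $\alpha_ik^\theta$ in state $\theta\in\{h,l\}$.

We use the standard weak formulation. Under a reference measure $Q$ on the canonical space, $X_0,X_1,\dots,X_N$ are Brownian motions and $\omega_0,\omega_1,\dots,\omega_N$ are uniform random variables, all independent. The pair $(\omega_0,X_0)$ is a public randomization device, and $\omega_i$ is player $i$'s private device. The public filtration $\mathcal F$ is generated by $\omega_0$ and all the $X_j$. Player $i$'s filtration $\mathcal F^i$ adds $\omega_i$, and the pooled filtration $\mathcal G$ adds all the $\omega_j$.

DEFINITION 1: A *strategy* for player $i$ is an $\mathcal F^i$-progressive process $\alpha_i$ with values in $\{0,1\}$. It is *pure* if it is $\mathcal F$-progressive. An *equilibrium* is a profile from which no player gains by switching to any other strategy. It is pure if all its strategies are pure.

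In state $\theta$, a profile induces the measure $P^\theta$ whose density with respect to $Q$ on $\mathcal G_t$ is $\prod_i\Lambda_i^\theta(t)$, where

$$\Lambda_i^\theta(t)=\exp\Big(\int_0^t\alpha_i\,k^\theta\cdot dX_i-\tfrac12|k^\theta|^2\int_0^t\alpha_i\,du\Big).$$

These measures are equivalent on each finite horizon, so no deviation is ever detected with certainty. Filtrations are augmented on finite horizons, and all their martingales are continuous. "A.e." means almost surely for almost every $t$. Terms carrying a factor $e^{-r\tau}$ vanish when the stopping time $\tau$ is infinite.

We write $P$ and $E$ for probability and expectation **in state $h$**. Under $P$, the processes $W_i=(W_i^1,W_i^2)=X_i-k^h\int\alpha_i\,dt$ are independent Brownian motions. Total experimentation is $\Xi=\sum_i\alpha_i$.

## 3. THE FILTERING PROBLEM

We measure pessimism by the odds against the risky action, weighted by the stakes. The prior odds are

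$$y_0=\frac{(1-p)(s-l)}{p(h-s)}.$$

The risky action is myopically optimal when the odds are below 1. Define the *public odds* $y$, the *private odds* $x_i$ and the *pooled odds* $z$ as $y_0\,dP^l/dP^h$ on $\mathcal F_t$, $\mathcal F_t^i$ and $\mathcal G_t$ respectively. Each is a positive $P$-martingale in its own filtration. Player $i$'s expected payoff is $s+p(h-s)U_i$, where

$$U_i=E\int_0^\infty re^{-rt}\alpha_i(1-x_i)\,dt .$$

From now on we call $U_i$ her payoff. Playing safe forever yields 0, and full information yields 1.

For a continuous semimartingale $v$, let $\partial_iv=d\langle v,X_i\rangle/dt\in\mathbb R^2$ be its sensitivity to player $i$'s record. Note that $d\langle v\rangle\ge\sum_i|\partial_iv|^2dt$. Let $\bar\alpha_i$ and $\underline\alpha_i$ be the conditional expectations of $\alpha_i(t)$ given $\mathcal F_t$ in states $h$ and $l$.

LEMMA 2: *For any profile:*

(i) *$dz=-\lambda z\sum_i\alpha_i\,dW_i^1$. If the profile is pure, then $y=x_i=z$.*

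(ii) *$\partial_ix_i=(-\lambda\alpha_ix_i,0)$ and $x_i/y=R_i/E[R_i\mid\mathcal F_t]$, where $R_i$ is the stochastic exponential of $-\lambda\int\alpha_i\,dW_i^1$.*

(iii) *$d\langle y\rangle=y^2\sum_i|\bar\alpha_ik^h-\underline\alpha_ik^l|^2dt$.*

PROOF: Direct calculation gives $R_i=\Lambda_i^l/\Lambda_i^h$ and $z=y_0\prod_iR_i$, which proves (i).

Under $Q$ the private draws are independent of each other and of $\mathcal F$. Put $\bar\Lambda_j^\theta=E^Q[\Lambda_j^\theta\mid\mathcal F_t]$. The density of $P^\theta$ is then $\prod_j\bar\Lambda_j^\theta$ on $\mathcal F_t$ and $\Lambda_i^\theta\prod_{j\ne i}\bar\Lambda_j^\theta$ on $\mathcal F_t^i$. So $x_i/R_i$ is public, and $E[x_i\mid\mathcal F_t]=y$ gives the formula for $x_i/y$.

Relative to $\mathcal F^i$, the drift of $X_i$ changes by $\alpha_i(k^l-k^h)$ between the states. Girsanov's theorem therefore gives $\partial_ix_i$. Relative to $\mathcal F$, the drift of $X_i$ changes by $\underline\alpha_ik^l-\bar\alpha_ik^h$, and that of $X_0$ does not change. Girsanov's theorem and martingale representation give (iii). *Q.E.D.*

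## 4. BEST RESPONSES

Let $\mathcal H$ be one of our filtrations. The *$\mathcal H$-value* of a nonnegative $\mathcal H$-progressive flow $f$ is

$$v(t)=E\Big[\int_t^\infty re^{-r(u-t)}f(u)\,du\,\Big|\,\mathcal H_t\Big].$$

When finite, it has drift $r(v-f)$.

Let $a_i$ and $b_i$ be the $\mathcal F^i$-values of $\alpha_i$ and $\alpha_ix_i$. Thus $a_i$ measures what player $i$ expects to gain from the risky action in state $h$, and $b_i$ what she expects to lose from it in state $l$. Her continuation payoff is $a_i-b_i$. For a pure profile, $a_i$ and $b_i$ are also $\mathcal F$-values. Let $V_1(x)$ be the optimal payoff of a solitary player with odds $x$.

LEMMA 3: *In any equilibrium, $a_i-b_i\ge V_1(x_i)\ge\max\{0,1-x_i\}$. In particular, $0\le b_i\le a_i\le1$ and $1-a_i\le x_i$.*

PROOF: At any time $t$, and on any event in $\mathcal F_t^i$, player $i$ can switch to the solitary player's optimal rule, using only her own subsequent payoffs. This yields the continuation payoff $V_1(x_i(t))$. By continuity the inequality holds at all times simultaneously. The solitary player can use either action forever, which gives the bound on $V_1$. *Q.E.D.*

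LEMMA 4: *In any equilibrium, a.e. on $\{\alpha_i=1\}$,*

$$r(x_i-1)\le k^h\cdot\partial_ia_i-k^l\cdot\partial_ib_i+\lambda\kappa_l\,b_i. \tag{1}$$

The left side is the cost of experimenting. The right side is what the player loses by secretly playing safe for an instant and then behaving as though she had not.

PROOF: Drop the subscript on $a,b,x,\alpha$. By Bayes' rule, $w=b/x$ is the value of the flow $\alpha$ computed in state $l$. Put $g^h=r+k^h\cdot\partial_ia$ and $g^l=r+k^l\cdot\partial_iw$. Lemma 2 gives $x\,\partial_iw=\partial_ib+(\lambda\alpha b,0)$. So (1) says that $g^h\ge xg^l$ on $\{\alpha=1\}$.

If this fails, then for some integer $m$ the progressive set

$$\Gamma=\{t\le m,\ \alpha=1,\ |g^h|+(1+x)|g^l|\le m,\ g^h-xg^l\le-1/m\}$$

has positive measure. Suppose that the player plays safe on $\Gamma$, and let $x'$ be her resulting odds. The ratio $x'/x$ is continuous, and it equals 1 until she has spent positive time in $\Gamma$. Let $D$ be the part of $\Gamma$ before $|x'/x-1|$ first reaches $1/(2m^2)$. Then $D$ has positive measure, and $g^h-x'g^l\le-1/(2m)$ on $D$.

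Consider the strategy $\alpha'=\alpha-1_D$. By Girsanov's theorem, under this deviation and in state $h$, the bounded process $e^{-rt}a+\int_0^tre^{-ru}\alpha'\,du$ has drift $-e^{-rt}1_Dg^h$. The same holds in state $l$ with $w$ and $g^l$ in place of $a$ and $g^h$. The deviation therefore changes her payoff by

$$-E'\int_0^\infty e^{-rt}1_D\,(g^h-x'g^l)\,dt>0,$$

where $E'$ is expectation under the deviation in state $h$. This contradicts equilibrium. *Q.E.D.*

Incentives thus require volatile continuation values. The next lemma limits the volatility of a value that is dominated by a martingale.

LEMMA 5: *Let $v\le1$ be the $\mathcal H$-value of a flow $f\ge0$. Suppose that $v\le Km$ for a constant $K$ and a positive $\mathcal H$-martingale $m$. Then for every $\mathcal H$-stopping time $\tau$,*

$$E\Big[\int_\tau^\infty \frac{e^{-rt}}{m}\sum_j\Big|\partial_jv-\frac vm\,\partial_jm\Big|^2dt\,\Big|\,\mathcal H_\tau\Big]\le2Ke^{-r\tau}v(\tau).$$

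*In particular, one may always take $m=K=1$.*

PROOF: Put $q=v/m$. By Itô's formula, the finite-variation part of $d(e^{-rt}v^2/m)$ is

$$e^{-rt}\Big(\frac1m\,d\big\langle v-\textstyle\int q\,dm\big\rangle+(rqv-2rqf)\,dt\Big).$$

This is at least the integrand in the statement, less $2Kre^{-rt}f\,dt$. The process $e^{-rt}v^2/m$ lies between 0 and $Ke^{-rt}$. Localize, take conditional expectations, and let the horizon tend to infinity. *Q.E.D.*

## 5. PURE EQUILIBRIA: THE TWO-PLAYER BOUND

### 5.1. *The Team Problem*

For real $k\ge1$, let $\gamma_k>1$ solve $\gamma_k(\gamma_k-1)=2r/(k\lambda^2)$, and put $Y_k=\gamma_k/(\gamma_k-1)$. In our units, Section 5.1 of Bolton and Harris (1999) says that a team of $k$ players should all experiment until the odds reach $Y_k$. Each member then obtains

$$V_k(y)=1-y+(Y_k-1)(y/Y_k)^{\gamma_k}\quad\text{if }y\le Y_k,\qquad V_k(y)=0\quad\text{if }y>Y_k.$$

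This function is convex, continuously differentiable and positive below $Y_k$. We shall use the identities

$$\frac{(Y_k-1)^2}{Y_k}=\frac{k\lambda^2}{2r},\qquad Y_k-1=\frac{k\lambda^2\gamma_k}{2r}. \tag{2}$$

They show that $Y_k$ increases in $k$, that $Y_N$ is of order $N$, and that $Y_2<2Y_1$. If $y_0\le Y_k$, the team abandons a good risky action with probability $y_0/Y_k$.

LEMMA 6: *For any profile and any $\mathcal G$-stopping time $\tau$, the average continuation payoff given $\mathcal G_\tau$ is, on $\{\tau<\infty\}$,*

$$V_N(z(\tau))-E\Big[\int_\tau^\infty re^{-r(t-\tau)}\Big(\big(1-\tfrac\Xi N\big)V_N(z)+\tfrac\Xi N(z-1)1_{\{z>Y_N\}}\Big)dt\,\Big|\,\mathcal G_\tau\Big].$$

PROOF: The average flow payoff is $(\Xi/N)(1-z)$, and $d\langle z\rangle=\lambda^2z^2\Xi\,dt$. Below $Y_N$ we have $\frac12N\lambda^2z^2V_N''=r(V_N-1+z)$. By the occupation-time formula, $\Xi=0$ a.e. on $\{z=Y_N\}$. Now apply Itô's formula to $e^{-rt}V_N(z)$. *Q.E.D.*

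### 5.2. *The Barrier*

Fix a pure equilibrium *with experimentation*, meaning that $\Xi$ is not a.e. zero. Its *barrier* $Y$ is the least constant such that, almost surely, $y(t)\le Y$ for all $t$.

LEMMA 7: *The barrier satisfies $y_0<Y\le Y_N$, and for every $i$,*

$$Ya_i-b_i\le Y-y. \tag{3}$$

PROOF: Apply Lemma 6 at the first time that $y\ge Y_N$. Continuation payoffs are nonnegative, so $\Xi=0$ a.e. on $\{y>Y_N\}$. By Itô's formula, $((y-Y_N)^+)^2$ is then constant. Since $y$ is a nonconstant martingale, it follows that $y\le Y_N$ and $Y>y_0$.

The left side of (3) is the value of the flow $\alpha_i(Y-y)$. This flow is at most the martingale $Y-y$, whose value is itself. *Q.E.D.*

The next lemma is the central step. It bounds the barrier in terms of the rate at which the stakes vanish there. Neither $N$ nor $\nu$ appears in it.

LEMMA 8: *Suppose that $\kappa_ha_i+\kappa_lb_i\le K(Y-y)$ for a constant $K$, for all players and at all times. Then $r(Y-1)\le\lambda YK$.*

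The quantity $\lambda YK$ bounds the incentive generated by stakes that move in proportion to $Y-y$. Any further incentive requires volatility in the ratio of some player's stake to $Y-y$. These ratios are bounded, so they can absorb only a finite amount of volatility. But a fixed amount is needed each time $Y-y$ doubles, and near the barrier there are arbitrarily many doublings ahead.

PROOF: Suppose that $r(Y-1)>\lambda YK$. Put $n=Y-y$, so that $b_i\le a_i\le Kn/\kappa_h$. There is an $\eta>0$ such that, for all sufficiently small $\delta>0$,

$$r(y-1)-\lambda\kappa_lb_i-\lambda YK\ge\eta\quad\text{whenever }n\le\delta .$$

Take $0<\varepsilon<\min\{\delta,Y-y_0\}$, let $\tau$ be the first time that $n=\varepsilon$, and put

$$A=E\int_\tau^\infty e^{-rt}\,\Xi\,dt .$$

We have $A>0$. Otherwise $y$ would be constant after $\tau$, and $Y-\varepsilon$ would bound it.

Let $m=n+\varepsilon$, and write

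$$D_i^a=\partial_ia_i-\frac{a_i}m\,\partial_im,\qquad D_i^b=\partial_ib_i-\frac{b_i}m\,\partial_im .$$

On $\{\alpha_i=1\}$ we have $\partial_im=(\lambda y,0)$. So by (1), a.e. on $\{\alpha_i=1,\ n\le\delta\}$,

$$k^h\cdot D_i^a-k^l\cdot D_i^b\ \ge\ r(y-1)-\lambda\kappa_lb_i-\lambda y\,\frac{\kappa_ha_i+\kappa_lb_i}{m}\ \ge\ \eta .$$

On this set, therefore, $|D_i^a|^2+|D_i^b|^2\ge\eta^2/(|k^h|^2+|k^l|^2)$. Apply Lemma 5 to $a_i$ and $b_i$, and sum over $i$. Since $b_i\le a_i$ and $\sum_iE[e^{-r\tau}a_i(\tau)]=rA$, we obtain

$$E\int_\tau^\infty e^{-rt}\,1_{\{n\le\delta\}}\,\frac{\Xi}{n+\varepsilon}\,dt\le CA, \tag{4}$$

where $C=4rK(|k^h|^2+|k^l|^2)/(\kappa_h\eta^2)$ depends on neither $\delta$ nor $\varepsilon$.

Fix $\delta\le1/(4C)$. By (4), the times at which $n\le\delta$ contribute at most $2\delta CA\le A/2$ to $A$. Hence

$$E\int_\tau^\infty e^{-rt}\,1_{\{n>\delta\}}\,dt\ge\frac A{2N}. \tag{5}$$

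Let $H$ be the continuously differentiable function that vanishes on $[0,\varepsilon]$, has $H''(n)=1/(n+\varepsilon)$ on $(\varepsilon,\delta)$, and is affine above $\delta$. It is nonnegative and nondecreasing. Itô's formula for $e^{-rt}H(n)$, together with (5) and (4), gives

$$\frac{rH(\delta)A}{2N}\le E\int_\tau^\infty re^{-rt}H(n)\,dt=\frac{\lambda^2}2E\int_\tau^\infty e^{-rt}H''(n)\,y^2\,\Xi\,dt\le\frac{\lambda^2Y^2CA}2 .$$

Dividing by $A$ bounds $H(\delta)$ independently of $\varepsilon$. But

$$H(\delta)=\int_\varepsilon^\delta\frac{\delta-n}{n+\varepsilon}\,dn\to\infty\quad\text{as }\varepsilon\to0 .$$

This is a contradiction. *Q.E.D.*

### 5.3. *What Is Learned*

Say that the risky action is *abandoned* if $\int_0^\infty\Xi\,dt<\infty$.

THEOREM 9: *For every $N$ and every finite $\nu$, every pure equilibrium has the following properties.*

(i) *If $y_0\ge Y_2$, there is no experimentation.*

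(ii) *If $y_0<Y_2$, then $y(t)\le Y_2$ for all $t$, and $y(t)$ converges $P$-almost surely to a limit in $\{0\}\cup[Y_1,Y_2]$. Moreover $U_i\le1-y_0/Y_2$ for every $i$, and*

$$\frac{y_0}{Y_2}\ \le\ \Pr(\text{the risky action is abandoned}\mid\mu=h)\ \le\ \frac{y_0}{Y_1}.$$

Thus the incomplete learning that Rothschild (1974) found for one decision maker persists in the pure equilibria of a society of any size.

PROOF: Suppose that there is experimentation. We claim that $Y\le Y_2$, and may assume that $Y>1$. By Lemma 3 and (3),

$$b_i\le a_i\le\frac{Y-y}{Y-1}.$$

Lemma 8 therefore applies with $K=\lambda/(Y-1)$, and yields $(Y-1)^2/Y\le\lambda^2/r$. By (2), this says that $Y\le Y_2$. Since $Y>y_0$, we have (i) and the first claim in (ii).

Now let $y_0<Y_2$. The argument for (3) gives $Y_2a_i-b_i\le Y_2-y$, and hence $a_i-b_i\le1-y/Y_2$.

The bounded martingale $y$ has a limit $y(\infty)$ with mean $y_0$. It is a stochastic exponential whose logarithm has quadratic variation $\lambda^2\int\Xi\,dt$. So $y(\infty)>0$ exactly when the risky action is abandoned. By Lemma 3,

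$$E\big[y(t)V_1(y(t))\big]\le E\Big[y(t)\int_t^\infty re^{-r(u-t)}\alpha_i\,du\Big].$$

On the right, the integral tends to zero if the action is abandoned, and $y(t)$ tends to zero otherwise. Bounded convergence gives $y(\infty)V_1(y(\infty))=0$. Hence $y(\infty)\in\{0\}\cup[Y_1,Y_2]$, and the bounds on the probability follow from $E\,y(\infty)=y_0$. *Q.E.D.*

COROLLARY 10: *If $N\ge3$ and $y_0<Y_N$, then no equilibrium, pure or mixed, attains the team payoff, whatever the finite precision $\nu$.*

PROOF: By Lemma 6, the team payoff requires $\Xi=N$ a.e. on $\{z<Y_N\}$ and $\Xi=0$ a.e. elsewhere. As in Lemma 7, $z$ then never exceeds $Y_N$, so it stays there on arrival. The profile therefore agrees a.e. with the team policy. That policy is pure and has barrier $Y_N>Y_2$. *Q.E.D.*

## 6. SYMMETRIC EQUILIBRIA: EXISTENCE

Call a pure equilibrium *symmetric* if all players use the same process $\alpha$, so that they act in unison. If everyone experiments, the public odds equal

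$$\hat y(t)=y_0\exp\Big(-\frac\lambda\sigma\sum_j(\pi_j(t)-st)+\frac N2(\kappa_h^2-\kappa_l^2)\,t\Big).$$

In the *cutoff profile* with cutoff $Y$, everyone experiments until the first time $\tau$ that $\hat y\ge Y$, and plays safe from then on. Define

$$Y^*=1+\frac{\lambda\kappa_h}r=1+\frac{(h-l)(h-s)}{r\sigma^2}.$$

By (2), $Y^*>Y_1$ if and only if $2(h-s)/(h-l)>\gamma_1$. This holds when $h-s>s-l$ and $r$ is small.

THEOREM 11: *Let $Y_1<Y<Y^*$. For all sufficiently large $N$, the cutoff profile with cutoff $Y$ is an equilibrium for every prior and every $\nu$. If $y_0<Y$, each player obtains $1-y_0+(Y-1)(y_0/Y)^{\gamma_N}$, which converges to $1-y_0/Y$ as $N\to\infty$.*

The inequality $Y<Y^*$ deters brief shirking, and $Y>Y_1$ deters continuing alone. The proof must also deal with a player who shirks long enough for her belief to differ substantially from the public one.

PROOF: If $y_0\ge Y$, the others never experiment, and playing safe is optimal because $y_0>Y_1$. So let $y_0<Y$. Let player $i$ use an arbitrary strategy $\alpha$, and let $x$ be her odds. Put $\gamma=\gamma_N$, $\xi=\hat y/Y$ and $\Delta=\log(x/\hat y)$. In state $h$ and before $\tau$,

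$$d\log\xi=-\lambda\sum_jdW_j^1-\tfrac12N\lambda^2dt+(1-\alpha)\lambda\kappa_h\,dt,$$

$$d\Delta=(1-\alpha)\big(\lambda\,dW_i^1+(\tfrac12\lambda^2-\lambda\kappa_h)\,dt\big).$$

Let $F=1-x-\xi^\gamma+x\xi^{\gamma-1}$. Itô's formula gives

$$\operatorname{drift}(F)-rF+r\alpha(1-x)=-(1-\alpha)G, \tag{6}$$

where

$$G=r(1-x)+\lambda\kappa_h\gamma\,\xi^\gamma+\lambda\kappa_l(\gamma-1)\,x\,\xi^{\gamma-1}.$$

Since $F=0$ at $\tau$, conforming yields the initial value of $F$. This is the payoff stated, and its limit follows from $\gamma_N\to1$.

Choose $\Delta_0>0$ with $Y_1\le Ye^{-\Delta_0}$ and $Ye^{\Delta_0}<Y^*$. Since $\xi^\gamma\ge\xi-(\gamma-1)$ on $[0,1]$, for $|\Delta|\le\Delta_0$ we have

$$G\ge r(1-Ye^{\Delta_0}\xi)+\lambda\kappa_h\xi-\lambda\kappa_h(\gamma-1).$$

The first two terms form an affine function of $\xi$ that is positive at 0 and at 1. So there is an $\eta>0$ such that, for all large $N$, $G\ge\eta$ whenever $|\Delta|\le\Delta_0$. For every $\Delta$ we have $G\ge-rx\ge-rY\sqrt\xi\,e^\Delta$.

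To allow for the gain from a large gap in beliefs, put

$$\Psi=\sqrt\xi\,\varphi(\Delta),\qquad\varphi(\Delta)=\Big(\frac{\cosh\Delta-1}{\cosh\Delta_0-1}\Big)^2 .$$

For a constant $C_1$ independent of $N$,

$$\operatorname{drift}(\Psi)\le\sqrt\xi\,\Big(-\tfrac18N\lambda^2\varphi+(1-\alpha)\chi\Big),\qquad\chi=C_1(\varphi+|\varphi'|+|\varphi''|).$$

Now $\chi(0)=0$, and both $\chi/\varphi$ and $e^\Delta/\varphi$ are bounded outside any neighborhood of 0. So there is a constant $C_2$, independent of $N$, such that

$$\chi\le\eta+C_2\varphi\quad\text{if }|\Delta|\le\Delta_0,\qquad\chi+rYe^\Delta\le C_2\varphi\quad\text{if }|\Delta|>\Delta_0 .$$

Take $N\ge8C_2/\lambda^2$. In both cases $\operatorname{drift}(\Psi)\le(1-\alpha)G$. By (6), the process

$$e^{-rt}(F+\Psi)+\int_0^tre^{-ru}\alpha(1-x)\,du,$$

stopped at $\tau$, is a local supermartingale. It is a supermartingale because $F+\Psi\ge-x$ and $x$ has an integrable supremum on bounded intervals.

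After $\tau$ the player is alone and can obtain at most $V_1(x(\tau))$. This is at most $F+\Psi$ at $\tau$. Indeed, if $|\Delta|\le\Delta_0$ then $x\ge Y_1$ and $V_1(x)=0$, while otherwise $\Psi\ge1$. Let $t\to\infty$, using $F+\Psi\ge-x$ and $e^{-rt}E\,x(t)\to0$. Her payoff is at most the initial value of $F+\Psi$. Since $\Delta(0)=0$, this is the payoff from conforming. *Q.E.D.*

## 7. SYMMETRIC EQUILIBRIA: LARGE POPULATIONS

### 7.1. *The Best Symmetric Payoff*

In the limit, no symmetric scheme of rewards and punishments improves on cutoff profiles.

THEOREM 12: *Fix the prior and a finite $\nu$.*

(i) *If $Y^*>Y_1$, the supremum of the payoffs of symmetric pure equilibria converges to $(1-y_0/Y^*)^+$ as $N\to\infty$.*

(ii) *If $Y^*<Y_1$ and $y_0<Y_1$, there is no symmetric pure equilibrium for large $N$.*

PROOF: Consider a symmetric equilibrium with experimentation and barrier $Y$. Put $\gamma=\gamma_N$ and $B(y)=y-Y(y/Y)^\gamma\ge0$. By Itô's formula,

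$$\operatorname{drift}(B(y))-rB(y)+r\alpha y=-(1-\alpha)rB(y)\le0 .$$

Hence $b_i\le B(y)$. Concavity of $B$ gives $b_i\le(\gamma-1)(Y-y)$, and then (3) gives $a_i\le\gamma(Y-y)/Y$. By Lemma 8 and $Y\le Y_2$,

$$Y\le1+\frac\lambda r\big(\kappa_h\gamma_N+\kappa_lY_2(\gamma_N-1)\big).$$

The right side converges to $Y^*$.

Theorem 9 gives $Y\ge Y_1>1$, so (3) implies $U_i\le1-y_0/Y$. Together with Theorem 11, this proves (i). If $y_0<Y_1$, Lemma 3 shows that every equilibrium has experimentation. The bound $Y\ge Y_1$ then proves (ii). *Q.E.D.*

### 7.2. *The Number Two Cannot Be Lowered*

COROLLARY 13: *Let $1\le k<2(h-s)/(h-l)$. If $r$ is small enough and $N$ is then large enough, there is a pure equilibrium with barrier above $Y_k$ for every $y_0\le Y_k$.*

PROOF: As $r\to0$ we have $\gamma_k\to1$. By (2), $Y_k<Y^*$ for small $r$. Apply Theorem 11 with a cutoff between them. *Q.E.D.*

When $s$ is close to $l$, this covers $k$ arbitrarily close to 2. In the same examples $Y^*/Y_1$ approaches 2. So a society in pure equilibrium can come arbitrarily close to halving the solitary player's probability of error, although it can never halve it.

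### 7.3. *Comparison with Observed Actions*

Let $V_\dagger$ and $Y_\dagger$ be the payoff and the stopping odds in the symmetric Markov equilibrium with observed actions. We use the following facts from Bolton and Harris (1999, Lemma 6, Section 5.4 and equation (10)), written in our units. The function $V_\dagger$ is convex, continuously differentiable and at most 1. It vanishes from $Y_\dagger\ge Y_1$ onwards, and below $Y_\dagger$ it satisfies

$$\frac{\lambda^2}{2r}\,y^2V_\dagger''=\max\Big\{y-1,\ \frac{V_\dagger-1+y}N\Big\}.$$

Consequently

$$1\ge V_\dagger(0+)=\int_0^{Y_\dagger}yV_\dagger''\,dy\ge\frac{2r}{\lambda^2}\,(Y_\dagger-1-\log Y_\dagger).$$

Let $Y_\#>1$ solve $Y_\#-1-\log Y_\#=\lambda^2/(2r)$. Then for every $N$,

$$Y_\dagger\le Y_\#,\qquad V_\dagger(y)\le(1-y/Y_\#)^+ . \tag{7}$$

This corrects the remark, following their Theorem 12, that the cutoff belief tends to zero as $N\to\infty$. The integral that defines the limiting payoff in their proof diverges. Their conclusion about payoffs stands, by (7).

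COROLLARY 14: *Suppose that $h-s>s-l$, that $r$ is small enough, and that $y_0<Y^*$. For all large $N$, the hidden-action game has an equilibrium in which every player obtains strictly more than $V_\dagger(y_0)$.*

PROOF: As $r\to0$, we have $rY_\#\to\lambda^2/2$ and $rY^*\to\lambda\kappa_h>\lambda^2/2$. Apply Theorem 11 with $\max\{y_0,Y_\#\}<Y<Y^*$, and compare with (7). *Q.E.D.*

## 8. MIXED STRATEGIES

A player who randomizes privately is the only one who knows which parts of her record are informative. She may remain optimistic when the public has given up, so there need not be a barrier. Nevertheless, a large population cannot approach full information at anything like the team's rate, for which $1-V_N(y_0)$ is of order $(\log N)/N$.

THEOREM 15: *There is a constant $c>0$, depending only on $y_0,r,\kappa_h,\kappa_l$ and $\nu$, such that for every $N\ge2$ and every equilibrium, pure or mixed,*

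$$\frac1N\sum_iU_i\le1-\frac c{(\log N)^2}.$$

If the loss is very small, the public must learn quickly. It must then sometimes learn from costly experiments made before private beliefs have had time to separate. We add up the incentive constraints for these experiments and show that too little remains at stake to meet them.

PROOF: Suppose not. Then there is a sequence of equilibria along which $L(\log N)^2\to0$, where $L=1-\sum_iU_i/N$. Lemma 6 gives $L\ge1-V_N(y_0)>0$, so $N\to\infty$. Below, $c$ and $C$ are positive constants depending only on the listed parameters, and $N$ is large.

*Step 1: The public learns quickly.* Let $T$ be the first time that $y\le N^{-4}$. The drift of $\log y$ is minus one half of its quadratic variation, and $|\bar\alpha_ik^h-\underline\alpha_ik^l|\ge\kappa_h\bar\alpha_i+\kappa_l\underline\alpha_i$. Lemma 2(iii) therefore gives

$$E\int_0^T\sum_i(\bar\alpha_i^2+\underline\alpha_i^2)\,dt\le C\log N. \tag{8}$$

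Put $\ell=E\int_0^Tre^{-rt}dt$. By Cauchy–Schwarz and (8),

$$\ell\le L+E\int_0^Tre^{-rt}\frac1N\sum_i\bar\alpha_i\,dt\le L+C\sqrt{\frac{\log N}N}.$$

Thus $\ell(\log N)^2\to0$. By Lemma 3 we also have

$$E\int_T^\infty re^{-rt}(1-\alpha_i)\,dt\le E[e^{-rT}x_i(T)]=E[e^{-rT}y(T)]\le N^{-4}. \tag{9}$$

*Step 2: Beliefs remain close for a short time.* Put $t_0=(\log N)^{-2}$ and $\rho_i=x_i/y$. For $|q|\ge1$ we have $E\,R_i^q\le\exp(\lambda^2q^2t)$. Lemma 2(ii), Jensen's inequality and Cauchy–Schwarz then give $E\,\rho_i^q\le\exp(4\lambda^2q^2t)$. Define

$$e_i=E\big[(1+\rho_i)1_{\{\rho_i\notin[1/2,2]\}}\mid\mathcal F_t\big].$$

Markov's inequality with $q=\pm10\log N$ shows that $E\,e_i\le CN^{-6}$ for $t\le t_0$. Since $\underline\alpha_i=E[\rho_i\alpha_i\mid\mathcal F_t]\le1$,

$$\tfrac12(\bar\alpha_i-e_i)\le\underline\alpha_i\le2\bar\alpha_i+e_i,\qquad\underline\alpha_i^2\le4\bar\alpha_i^2+2e_i. \tag{10}$$

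*Step 3: Costly experiments occur in that time.* Fix $\bar y\ge y_0$ with $r\bar y/2\ge r+\lambda^2+1$. Put $J=1_{\{y>\bar y\}}$ and $I_i(t)=\int_0^tJ\bar\alpha_i^2\,du$. Let $\tau$ be the first time at which $t=t_0$, or $t=T$, or $y=2\bar y$, or $\sum_iI_i=1$. Write $I=E\sum_iI_i(\tau)$. Optional stopping gives

$$y_0=E\,y(\tau)\le N^{-4}+2\bar y\,\big(P(T>t_0)+I+P(y(\tau)=2\bar y)\big).$$

Here $P(T>t_0)\le\ell/(1-e^{-rt_0})\to0$. By Itô's formula, Lemma 2(iii) and (10),

$$\bar y^2P(y(\tau)=2\bar y)\le E\big((y(\tau)-\bar y)^+\big)^2=E\int_0^\tau J\,d\langle y\rangle\le CI+o(1).$$

Hence $I\ge c$.

*Step 4: Adding the constraints.* By (10), when $t<\tau$ and $J=1$,

$$E[\alpha_i(rx_i-r-\lambda^2)\mid\mathcal F_t]=ry\underline\alpha_i-(r+\lambda^2)\bar\alpha_i\ge\bar\alpha_i-r\bar ye_i .$$

Define the martingales

$$M_i^\theta(t)=\int_0^{t\wedge\tau}J\bar\alpha_i\alpha_i\,k^\theta\cdot dW_i,\qquad\theta\in\{h,l\}.$$

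Multiply (1) by $e^{-rt}J\bar\alpha_i\alpha_i$, use $\lambda\kappa_lb_i\le\lambda^2$, integrate up to $\tau$ and sum over $i$. Step 3 yields

$$c\le\sum_iE\int_0^\tau e^{-rt}\big(d\langle a_i,M_i^h\rangle-d\langle b_i,M_i^l\rangle\big).$$

Integration by parts turns this into

$$c\le\sum_iE\int_0^\infty re^{-rt}\alpha_iM_i^h\,dt-\sum_iE\int_0^\tau re^{-rt}\alpha_ix_iM_i^l\,dt-\sum_iE\big[e^{-r\tau}b_i(\tau)M_i^l(\tau)\big]. \tag{11}$$

We show that all three sums tend to zero.

*Step 5: A public bound on the martingales.* Put $\zeta_i(t)=(I_i(t\wedge\tau)+1/N)^{1/2}$. These processes are public, $\sum_i\zeta_i^2\le2$, and $\langle M_i^\theta\rangle\le C\zeta_i^2$. By the exponential martingale inequality, the probability that $|M_i^\theta|$ exceeds $u\sqrt v$ while $\zeta_i^2\le v$ is at most $2e^{-cu^2}$. Apply this to the $O(\log N)$ values $v=2^j/N$ that cover the range of $\zeta_i^2$. For $C$ large enough we obtain random variables $O_i\ge0$ with

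$$|M_i^\theta(t)|\le C\sqrt{\log N}\,\zeta_i(t)+O_i\quad\text{for all }t,\qquad E\,O_i^2\le CN^{-4}. \tag{12}$$

Moreover, by Cauchy–Schwarz and (8),

$$\sqrt{\log N}\;E\int_0^Tre^{-rt}\sum_i\zeta_i(\bar\alpha_i+\underline\alpha_i)\,dt\le C\sqrt\ell\,\log N\to0. \tag{13}$$

*Step 6: The first two sums.* In the first sum of (11), substitute

$$\alpha_i=1-1_{\{t<T\}}+\alpha_i1_{\{t<T\}}-(1-\alpha_i)1_{\{t\ge T\}}. \tag{14}$$

The constant contributes zero. The $M_i^h$ are orthogonal $\mathcal G$-martingales, so $E(\sum_iM_i^h(t))^2\le C$, and the second term contributes at most $C\sqrt\ell$ in absolute value. The third contributes $o(1)$ by (12) and (13), after conditioning $\alpha_i$ on $\mathcal F_t$. The fourth contributes $O(1/N)$ by (9) and Cauchy–Schwarz.

For the second sum, note that before $\tau$ we have $E[\alpha_ix_i\mid\mathcal F_t]\le2\bar y\,\underline\alpha_i$ and $x_i\le2\bar y\rho_i$, with $E\,\rho_i^2\le C$. So (12) and (13) show that this sum is also $o(1)$.

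*Step 7: The third sum.* By (12), it suffices to show that

$$\sqrt{\log N}\,\sum_iE\big[\zeta_i(\tau)e^{-r\tau}b_i(\tau)\big]\to0. \tag{15}$$

By (1), $|\partial_ia_i|+|\partial_ib_i|$ grows at least linearly in $x_i$ on $\{\alpha_i=1\}$. So there is a constant $\bar x$ such that, a.e.,

$$r\alpha_ix_i\le r\bar x\,\alpha_i1_{\{t<T\}}+rx_i1_{\{t\ge T\}}+\tfrac14\big(|\partial_ia_i|^2+|\partial_ib_i|^2\big).$$

Multiply by $e^{-rt}$, integrate from $\tau$, and condition on $\mathcal F_\tau^i$. The left side becomes $e^{-r\tau}b_i(\tau)$. By Lemma 5, the term in $\partial_ib_i$ is at most half of this.

Decompose $a_i$ according to (14), and let $g_i$ be the $\mathcal F^i$-value of $1_{\{t<T\}}$. Apply Lemma 5 to the values of the last two flows in (14), and use $1-a_i(T)\le x_i(T)$. The result is

$$e^{-r\tau}b_i(\tau)\le C\,E\Big[\int_\tau^Tre^{-rt}\alpha_i\,dt+e^{-rT}x_i(T)+\int_\tau^\infty e^{-rt}|\partial_ig_i|^2dt\,\Big|\,\mathcal F_\tau^i\Big].$$

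The first two terms contribute $o(1)$ to (15), by (13) and (9).

For the last term, let $g$ be the $\mathcal G$-value of $1_{\{t<T\}}$. Take any bounded $\mathcal F^i$-progressive process $\psi$ that vanishes after a fixed time. Both $E\int e^{-rt}\psi\cdot\partial_ig_i\,dt$ and $E\int e^{-rt}\psi\cdot\partial_ig\,dt$ equal $E[(1-e^{-rT})\int\psi\cdot dW_i]$. So $\partial_ig_i=E[\partial_ig\mid\mathcal F_t^i]$ a.e. Jensen's inequality and Lemma 5 give

$$\sum_iE\int_0^\infty e^{-rt}|\partial_ig_i|^2dt\le E\int_0^\infty e^{-rt}\sum_i|\partial_ig|^2dt\le2\ell .$$

Since $\zeta_i\le\sqrt2$ and $\ell\sqrt{\log N}\to0$, this proves (15). The right side of (11) therefore tends to zero, a contradiction. *Q.E.D.*

## 9. CONCLUSION

When actions are observed perfectly, punishments allow $N$ players to learn like a team of $N$. When actions are observed with Brownian noise, pure equilibria learn no more than a team of two. Monitoring loses its force at the beliefs where the decision to give up is made, and what remains there is a player's interest in keeping the common data informative.

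Three questions are left open. The first is existence. We have exhibited pure equilibria when $Y^*>Y_1$ and $N$ is large, and playing safe forever is one when $y_0\ge Y_1$, but we have no result for the remaining cases. The second is whether private randomization can take learning past the two-player cutoff, and whether the logarithm in Theorem 15 can be removed. The third concerns discrete time. Lemma 8 uses exact optimality at arbitrarily small distances from the barrier, so it does not say how much a given monitoring precision can achieve when periods have a fixed length.
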